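\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem*{remark*}{Remark}

\newcommand{\sign}{\mathsf{sign}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\inn}{\mathrm{in}}
\DeclareMathOperator{\Ldim}{\mathtt{Ldim}}
\DeclareMathOperator{\List}{\mathtt{LR}}
\DeclareMathOperator{\dist}{\mathtt{dist}}
\DeclareMathOperator{\vol}{vol}
\newcommand{\Lfin}{\List_{\mathrm{fin}}}

\title{Global stability is not compact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

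\begin{abstract}
A learning algorithm is globally stable if, on every input distribution, it outputs some fixed accurate predictor with noticeable probability. Chase, Moran and Yehudayoff ('23) showed that the best such probability for a concept class is the reciprocal of an integer, its list replicability number. Two obstacles to global stability are known. One is topological and shows up on finitely many points. The other is infinite Littlestone dimension.

We show that there is a third. We construct binary concept classes of finite Littlestone dimension whose finite restrictions are all learnable with lists of size $L$, but which themselves require lists of size $(2-o(1))L$. We also show that the optimal list size of a finite class can be statistically out of reach. There are classes on $N$ points, of bounded Littlestone dimension, for which optimal stability requires $2^{\Omega(N)}$ examples, although $O(N)$ examples suffice to learn the entire input distribution. The exponential bound persists for lists that are longer than optimal by a factor of almost $3/2$. Both lower bounds apply to improper learners with any error below $1/2$.

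The mechanism is isoperimetric. We associate concept classes with simplicial complexes, and prove that a stable learner forces a linear isoperimetric inequality on the complex, with a constant polynomial in the sample size. The exponential bound then comes from a mapping telescope. The factor two comes from Gromov's theorem that simply connected spaces have no bounded cohomology.
\end{abstract}

\maketitle

\section{Introduction}

Two laboratories that run the same learning algorithm on independent data would like to obtain the same predictor. If they share their random bits, this is replicability in the sense of~\cite{ILPS}. If they share nothing, it is \emph{global stability}, which was introduced in~\cite{BLM} as a tool for private learning.

Chase, Moran and Yehudayoff~\cite{CMY} proved that global stability cannot be boosted at will. Every class $\mc{H}$ has a \emph{list replicability number} $\List(\mc{H})$, and the probability of the most likely output can be raised to about $1/\List(\mc{H})$ and no further. Their work led to a topological theory of this number~\cite{CCMY,margin,cover,sphere}; see also~\cite{DPVV}. Over a finite domain, $\List(\mc{H})-1$ is exactly a covering dimension of the space of realizable distributions~\cite{cover}.

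This characterization does not say how many examples are needed, and it does not cover infinite domains. One thing is known to go wrong there. Thresholds on any finite set of points can be learned with lists of size two~\cite{CMY}, whereas thresholds on $\N$ are not globally stable at all, because their Littlestone dimension is infinite~\cite{ABLMM}. When the Littlestone dimension is finite, on the other hand, there are globally stable learners whose sample size does not depend on the domain~\cite{BLM,GGKM}. One may therefore hope that topology and the Littlestone dimension together tell the whole story.

\begin{tcolorbox}
\begin{center}
Is global stability compact?
\end{center}
\noindent {\em Suppose that a class has finite Littlestone dimension, and that on each finite set of points it can be learned with global stability $1\%$. Can the whole class be learned with global stability $1\%$?}
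\end{tcolorbox}

Our first result is that it cannot. In passing from the finite restrictions to the whole class, the global stability parameter may drop by a factor arbitrarily close to two.

Our second result concerns the price of boosting in cases where boosting is possible. We describe classes on $N$ points that can be learned with lists of size $22$ from a constant number of examples. They can also be learned with lists of size $16$, but only from $2^{\Omega(N)}$ examples. This is exponentially more than what it takes to estimate the input distribution in total variation.

Both results come from one mechanism. A fixed-point theorem uses only that the behavior of a learner is a continuous function of the input distribution. A learner with $m$ examples is also $m$-Lipschitz. We build classes for which stable behavior is possible, but only by winding very quickly around small holes in the space of distributions.

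\section{Main definitions}

We follow the conventions of~\cite{CMY}. The domain $X$ is countable, and a class is a set $\mc{H}\subseteq\{\pm\}^X$ of total functions, where $\{\pm\}=\{-1,+1\}$. The loss of a predictor $f$ under a distribution $\mc{D}$ on $X\times\{\pm\}$ is $L_\mc{D}(f)=\Pr_{(x,y)\sim\mc{D}}[f(x)\ne y]$. The distribution is realizable if $\inf_{f\in\mc{H}}L_\mc{D}(f)=0$. Learners may be randomized and improper. The sample size is denoted by $m\ge 1$. The Littlestone dimension $\Ldim(\mc{H})$ is the optimal mistake bound for learning $\mc{H}$ online.

\subsection{Global stability and list replicability}

\begin{definition}
A learner $\mc{A}$ with sample size $m$ is $(\eps,\rho)$-globally stable for $\mc{H}$ if for each realizable $\mc{D}$ some predictor $f$ satisfies
\[
L_\mc{D}(f)\le\eps \qquad\text{and}\qquad \Pr_{S\sim\mc{D}^m}[\mc{A}(S)=f]\ge\rho .
\]
The parameter $\rho(\mc{H})$ is the supremum of those $\rho$ for which such a learner exists for every $\eps>0$.
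\end{definition}

\begin{definition}
The class $\mc{H}$ is learnable with lists of size $L$ if for all $\eps,\delta>0$ there is a learner with the following property. For each realizable $\mc{D}$ there is a set of at most $L$ predictors, all of loss at most $\eps$, that contains the output with probability at least $1-\delta$. The least such $L$ is denoted by $\List(\mc{H})$.
\end{definition}

Lists of size $L$ give $(\eps,\frac{1-\delta}{L})$-global stability. In fact, $\rho(\mc{H})=1/\List(\mc{H})$ for every class~\cite{CMY}.

\subsection{Finite restrictions}

Removing concepts or points from a class cannot increase its list replicability number. The following quantity is thus at most $\List(\mc{H})$.

\begin{definition}
The finite list replicability number of $\mc{H}$ is
\[
\Lfin(\mc{H}):=\sup\big\{\List(\mc{H}|_{X'}) : X'\subseteq X \text{ is finite}\big\}.
\]
\end{definition}

This is the best lower bound on $\List(\mc{H})$ that can be proved using distributions on a fixed finite set of points. The bounds in terms of the VC dimension~\cite{CMY,sphere} and the dual VC dimension~\cite{CCMY} are of this kind.

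\section{Main results}

\subsection{Compactness}

The guiding question asks whether $\List(\mc{H})=\Lfin(\mc{H})$ whenever $\Ldim(\mc{H})<\infty$.

\begin{theorem}\label{thm:compact}
For every integer $k\ge2$, there is a class $\mc{H}$ over a countable domain with $\Ldim(\mc{H})\le 2k^2+k+1$ such that
\[
\Lfin(\mc{H})\le k^2+3k+2
\qquad\text{and}\qquad
\List(\mc{H})\ge 2k^2-k+1 .
\]
Moreover, $\mc{H}$ has no $(\eps,\rho)$-globally stable learner with $\eps<\frac12$ and $\rho>\frac{1}{2k^2-k+1}$.
\end{theorem}

The class is globally stable; we show that $\List(\mc{H})\le 2k^2+k+2$. About half of its list replicability number is invisible on every finite set of points. In particular, the characterization by covering dimension~\cite{cover} does not extend to Littlestone classes by taking a supremum over finite restrictions, even up to an additive constant.

\subsection{Sample complexity}

For a finite class, the optimal list size is achieved with some finite number of examples. {\em How large does this number need to be?}

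\begin{theorem}\label{thm:exp}
For all integers $b\ge6$ and $T\ge1$, there is a class $\mc{H}$ on $N=18b(T+1)+1$ points with $\Ldim(\mc{H})\le 3b+3$ for which the following hold.
\begin{enumerate}
\item $\List(\mc{H})\le 2b+4$.
\item $\mc{H}$ is learnable with lists of size $3b+4$ from a number of examples that depends only on $b,\eps,\delta$.
\item If $\eps<\frac12$ and $\rho>\frac1{3b-1}$, then every $(\eps,\rho)$-globally stable learner for $\mc{H}$ has sample size
\[
m\ge c\cdot 2^{T/(3b)},
\]
where $c>0$ depends only on $b,\eps,\rho$.
\end{enumerate}
\end{theorem}

The example in the introduction is $b=6$. For large $b$, exponentially many examples are needed even to come within a factor $\frac32-o(1)$ of the optimal stability.

It is instructive to compare this with other forms of stability. The sample complexity of private learning is polynomial in the Littlestone dimension~\cite{GGKM}. For replicable learning of finite classes with shared randomness, the lower bound of~\cite{LMPS} is polylogarithmic in the size of the class. Theorem~\ref{thm:exp} shows that the sample complexity of optimal global stability is not bounded by any function of the Littlestone dimension. For fixed $b$ the class has $O(N)$ concepts, so the bound is exponential even in the size of the class.

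\subsection{A geometric picture}

For finite classes, list replicability has the following description~\cite{CMY}. Color each realizable distribution by a predictor that is accurate for it, so that every total-variation ball of some fixed radius sees at most $L$ colors. Given such a coloring, a learner can output the color of the empirical distribution. Theorem~\ref{thm:exp} therefore says that for the optimal $L$, the radius may have to be exponentially small in $N$.

Here is how this comes about. Learning an arbitrary $h\in\{\pm\}^n$ requires lists of size $n$. Lists of size $d+1$ suffice for a learner who knows a \emph{reference} vector within Hamming distance $d$ of $h$. Now split the coordinates into $r$ blocks, and suppose that the examples reveal the average of $h$ on each block. Taking the majority sign in each block gives a reference within distance $n/2$. The difficulty is that the reference must move continuously with the averages, and a block in the middle of a sign change is useless. By the Poincar\'e-Miranda theorem, at some point of the cube of averages $[-1,1]^r$ all blocks are changing sign together.

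We replace the cube of averages by a simplicial complex $K$ that is almost a cube, but has holes. Because of the holes, a good continuous choice of references exists. The boundary of the holes is very small compared with the volume of $K$, however, and this forces every stable learner to vary rapidly.

Several of these ideas have roots in geometry. A middle hypersurface that can be compressed to either of its two sides appears in the work of Balitskiy and Berdnikov on Urysohn width~\cite{BB}. Dranishnikov~\cite{Dra} showed that macroscopic dimension can change when continuous maps are replaced by Lipschitz maps. The two complexes we use come from the classical mapping telescope of the doubling map of the circle, and from Gromov's theory of bounded cohomology~\cite{Gro}. Our contribution is to realize such phenomena in total binary classes, against all learners, and with a multiplicative gap.

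\subsection{Future directions}

We do not know how badly compactness can fail. {\em Is $\List(\mc{H})\le(2+o(1))\Lfin(\mc{H})$ for all Littlestone classes?} We cannot bound $\List(\mc{H})$ by any function of $\Lfin(\mc{H})$ for such classes.

Our exponential bound covers the factor $3/2$ only. For the factor two, the proof shows that the sample complexity of the finite restrictions is unbounded, but it gives no rate. {\em Is the rate exponential there as well?}

\section{The classes and their learners}

In this section we define a family of classes and prove all the upper bounds.

\subsection{Frames}

Write $Q=[-1,1]^n$. For $h,y\in Q$, let $\dist(h,y)$ be the number of $i\in[n]$ with $h_i\ne y_i$. We say that $h\in\{\pm\}^n$ is a \emph{rounding} of $p\in Q$ if $h_i=\sign(p_i)$ whenever $|p_i|>1-\frac1n$.

Let $K$ be a simplicial complex with vertex set $V$. For a face $\sigma$, denote by $|\sigma|$ the set of probability vectors $a=(a_v)_{v\in V}$ supported in $\sigma$. The union of these sets is denoted by $|K|$.

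\begin{definition}[Frame]\label{def:frame}
Let $n>r\ge1$ and $d$ be integers, and let $\pi:\R^n\to\R^r$ be a linear surjection. A frame with these parameters consists of
\begin{itemize}
\item a simplicial complex $K$ of dimension at most $r$ on a countable set $V$,
\item a map $\tau:|K|\to\pi(Q)$ that is affine on each face, and
\item a map $R:|K|\to Q$ that is continuous on each face.
\end{itemize}
A face $\sigma$ and a vector $h\in\{\pm\}^n$ form an \emph{allowed pair} if
\[
\dist(h,R(a))\le d\qquad\text{for all } a\in|\sigma| .
\]
The frame must satisfy the following \emph{covering condition}: for every face $\sigma$, every $p\in Q$ with $\pi(p)\in\tau(|\sigma|)$ has a rounding $h$ for which $(\sigma,h)$ is allowed.
\end{definition}

Think of $\tau(a)$ as the block averages at the location $a$, and of $R(a)$ as the reference there.

The \emph{class of the frame} has domain $X=(V\times[n])\cup\{x_0\}$. It consists of the all-minus function and of one concept for each allowed pair $(\sigma,h)$. This concept is $+$ on the rectangle $\sigma\times\{i:h_i=+\}$ and is $-$ everywhere else.

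\subsection{A learner that ignores the references}

The first learner is a variant of the random cutoff algorithm of~\cite{CMY}.

\begin{lemma}\label{lem:easy}
The class of a frame has Littlestone dimension at most $n+r+1$. It is learnable with lists of size $n+r+2$ from a number of examples that depends only on $n,r,\eps,\delta$.
\end{lemma}

\begin{proof}
Set $J=n+r+1$. An online learner can predict according to the smallest rectangle containing the positive examples seen so far. It errs only on positive examples, and each mistake adds a vertex or an index to the rectangle. So it makes at most $J$ mistakes.

For a realizable $\mc{D}$, write $\mc{D}(v,i,y)$ for the mass of the example $((v,i),y)$, and put
\begin{equation}\label{eq:masses}
\mu_v=\sum_i\mc{D}(v,i,+),\qquad \nu_i=\sum_v\mc{D}(v,i,+).
\end{equation}
Every finite subset of the support of $\mc{D}$ is consistent with a concept. Hence at most $J$ of these numbers are nonzero, and the rectangle $\{v:\mu_v>0\}\times\{i:\nu_i>0\}$ contains no negative example from the support.

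For $\kappa\in(0,\eps/J)$, let $f_\kappa$ be the predictor that is $+$ exactly on $\{v:\mu_v>\kappa\}\times\{i:\nu_i>\kappa\}$. There are at most $J+1$ such predictors, and each has loss at most $J\kappa\le\eps$. The learner draws $\kappa$ uniformly and outputs the empirical version of $f_\kappa$. The output differs from $f_\kappa$ only if $\kappa$ separates one of the nonzero numbers in~\eqref{eq:masses} from its estimate. Each estimate has expected error at most $1/\sqrt m$, so this happens with probability at most $J^2/(\eps\sqrt m)$.
\end{proof}

\subsection{A learner that follows the references}

\begin{proposition}\label{prop:upper}
The class $\mc{H}$ of a frame satisfies $\Lfin(\mc{H})\le d+r+2$.
\end{proposition}

\begin{proof}
An allowed pair remains allowed when its face is replaced by a subface. So for finite $V'\subseteq V$, the restriction of $\mc{H}$ to $(V'\times[n])\cup\{x_0\}$ is contained in the class of the frame induced on $V'$. We may thus assume that $V$ is finite.

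Fix $\eps,\delta>0$, and let $\alpha=\eps/(2|X|)$. Write $\langle t\rangle=\min\{1,\max\{0,t\}\}$. For a realizable $\mc{D}$, with $\mu,\nu$ as in~\eqref{eq:masses}, define
\[
s_v=\Big\langle\frac{\mu_v}{\alpha}-1\Big\rangle,\qquad
l_i=\Big\langle\frac{\nu_i}{\alpha}\Big\rangle,\qquad
u_i=1-\Big\langle\frac{\max_v\min\{\mu_v,\mc{D}(v,i,-)\}}{\alpha}\Big\rangle .
\]
We now define a function $\varphi_\mc{D}:X\to[0,1]$. If $\mu=0$, it is identically zero. Otherwise $a=\mu/\|\mu\|_1$ is a point of $|K|$, and we set
\[
g_i=\operatorname{median}\Big(l_i,\ \frac{1+R(a)_i}{2},\ u_i\Big),\qquad
\varphi_\mc{D}(v,i)=\min\{s_v,g_i\},\qquad \varphi_\mc{D}(x_0)=0 .
\]
The map $\mc{D}\mapsto\varphi_\mc{D}$ is continuous where $\mu\neq0$, and it vanishes when $\|\mu\|_1\le\alpha$. It is therefore uniformly continuous on the compact set of realizable distributions.

\begin{tcolorbox}
\begin{center}
Learner $\mc{A}$ for a finite frame
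\end{center}

{\bf Input:} A sample $S$ of size $m$.

\begin{enumerate}
\item Let $\hat{\mc{D}}$ be the empirical distribution of $S$.
\item Draw $\kappa$ uniformly from $(0,1)$.
\item Output the predictor that is $+$ exactly where $\varphi_{\hat{\mc{D}}}>\kappa$.
\end{enumerate}
\end{tcolorbox}

Fix a realizable $\mc{D}$. Its list consists of the predictors $f_\kappa$, for $\kappa\in(0,1)$, where $f_\kappa$ is $+$ exactly where $\varphi_\mc{D}>\kappa$. The distribution $\hat{\mc{D}}$ is realizable too. By uniform continuity, for some $m$ that does not depend on $\mc{D}$ we have $\|\varphi_{\hat{\mc{D}}}-\varphi_\mc{D}\|_1\le\delta/2$ with probability at least $1-\delta/2$. The output then equals $f_\kappa$ with probability at least $1-\delta$.

It remains to check that the list is accurate and short. Both are clear if $\mu=0$. Otherwise, let $(\sigma,h)$ be an allowed pair whose concept has zero loss. Then $a\in|\sigma|$, and
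\begin{equation}\label{eq:evidence}
h_i=+\ \Longrightarrow\ u_i=1,\qquad\qquad h_i=-\ \Longrightarrow\ l_i=0 .
\end{equation}

\emph{The list is accurate.} If $\mc{D}(v,i,+)\ge2\alpha$, then $s_v=l_i=u_i=1$, so $\varphi_\mc{D}(v,i)=1$. Suppose next that $\mc{D}(v,i,-)\ge2\alpha$. If $\mu_v\le\alpha$, then $s_v=0$. If $\mu_v>\alpha$, then $u_i=0$, and so $l_i=0$ by~\eqref{eq:evidence}. In both cases $\varphi_\mc{D}(v,i)=0$. Thus $f_\kappa$ errs only on examples of mass below $2\alpha$, and its loss is at most $\eps$.

\emph{The list is short.} By~\eqref{eq:evidence}, if $R(a)_i=h_i$ then $g_i\in\{0,1\}$. Since $(\sigma,h)$ is allowed, at most $d$ of the numbers $g_i$ lie in $(0,1)$. At most $r+1$ of the numbers $s_v$ are nonzero. So $\varphi_\mc{D}$ takes at most $d+r+1$ values in $(0,1)$, and there are at most $d+r+2$ predictors $f_\kappa$.
\end{proof}

\section{Isoperimetric mechanism}

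In this section we show that a stable learner for the class of a frame constrains the geometry of the frame.

A $q$-chain is a real linear combination of oriented $q$-dimensional faces of $K$. Call a face $\sigma$ \emph{outer} if $\tau(|\sigma|)$ is contained in the boundary of the polytope $\pi(Q)$. For a chain $z$, let $\|z\|_{\inn}$ be the sum of the absolute values of its coefficients on the faces that are not outer.

Let $\psi$ be a smooth probability density on $\R^r$, viewed as an $r$-form. For an oriented $r$-dimensional face $\sigma$, put
\[
\vol_\psi(\sigma)=\int_{|\sigma|}\tau^*\psi .
\]
This is the signed $\psi$-measure of the simplex $\tau(|\sigma|)$, so it lies in $[-1,1]$. Extend $\vol_\psi$ linearly to $r$-chains.

\begin{proposition}\label{prop:iso}
Fix $n,r,\pi$, and fix $0<\eps<\frac12$ and $\rho>\frac1{n-r+1}$. There are a constant $C$ and a smooth probability density $\psi$, supported in the interior of $\pi(Q)$, with the following property. If the class of a frame with these $n,r,\pi$ has an $(\eps,\rho)$-globally stable learner with sample size $m$, then every finite $r$-chain $c$ in the frame satisfies
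\[
|\vol_\psi(c)|\le C\,m^n\,\|\partial c\|_{\inn} .
\]
\end{proposition}

When $\partial c$ is outer and $\vol_\psi(c)\neq0$, the proposition says that there is no learner at all. This special case is a degree argument, like the use of the Poincar\'e-Miranda theorem in~\cite{CMY}. The proof relies on the area formula and on Stokes' theorem for Lipschitz maps on polytopes; see~\cite{Fed}.

\begin{proof}
Let $\mc{A}$ be such a learner, and let $L=n-r$. Throughout the proof, $O(\cdot)$ hides constants that depend only on $n,r,\pi,\eps,\rho$.

\medskip
\emph{A family of distributions.} Write $t_+=\max\{t,0\}$. For $p\in Q$, set
\[
\lambda_i(p)=\frac{(n|p_i|-n+1)_+}{\max\big\{1,\ \sum_j(n|p_j|-n+1)_+\big\}} .
\]
So $\lambda_i(p)>0$ only if $|p_i|>1-\frac1n$. The sum of the $\lambda_i(p)$ is at most one, and it equals one for $p\in\partial Q$. For each face $\sigma$, consider the convex polytope
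\[
M_\sigma=\big\{(a,p)\in|\sigma|\times Q:\ \pi(p)=\tau(a)\big\}.
\]
For $(a,p)\in M_\sigma$, let $\mc{D}_{a,p}$ give mass $a_v\lambda_i(p)$ to the example $((v,i),\sign(p_i))$, and the remaining mass to $(x_0,-)$. This distribution is realizable by the covering condition. It depends on $(a,p)$ in an $O(1)$-Lipschitz manner in total variation.

\medskip
\emph{The average prediction.} Let $\eps'=\frac{1+2\eps}{4}$, so that $\eps<\eps'<\frac12$, and let $\gamma=1-2\eps'\in(0,\frac12)$. For a realizable $\mc{D}$, give each predictor $f$ the weight
\[
w_f(\mc{D})=\Big(\Pr_{S\sim\mc{D}^m}[\mc{A}(S)=f]-\tfrac1{L+1}\Big)_+\cdot\big(\eps'-L_\mc{D}(f)\big)_+ .
\]
At most $L$ weights are nonzero. By global stability, their sum is at least $(\rho-\frac1{L+1})(\eps'-\eps)>0$. Each weight is $(m+1)$-Lipschitz in total variation. It follows that the normalized vector $\bar w=w/\sum_fw_f$ is $O(m)$-Lipschitz in the $\ell^1$ norm. Define $Z(a,p)\in Q$ by
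\[
Z(a,p)_i=\sum_f\bar w_f(\mc{D}_{a,p})\sum_va_vf(v,i).
\]
This definition does not refer to a face containing $a$. The map $Z$ has three properties.

\begin{itemize}
\item[(a)] It is $O(m)$-Lipschitz on each $M_\sigma$.
\item[(b)] Its image has Lebesgue measure zero in $\R^n$.
\item[(c)] If $p\in\partial Q$, then the segment from $p$ to $Z(a,p)$ misses $(-\gamma,\gamma)^n$.
\end{itemize}

Property~(a) follows from the bounds above. For~(b), every value of $Z$ has the form $\sum_{j=1}^{L}\sum_{l=0}^{r}t_ja_l\,z_{j,l}$, where $t$ and $a$ are probability vectors and $z_{j,l}\in\{\pm\}^n$. There are finitely many choices of the vectors $z_{j,l}$. For each choice, this expression is a smooth function of $(L-1)+r=n-1$ real parameters.

For~(c), consider the functional $\Lambda(y)=\sum_i\lambda_i(p)\,\sign(p_i)\,y_i$, which satisfies $\Lambda(y)\le\|y\|_\infty$. As $p\in\partial Q$, the distribution $\mc{D}_{a,p}$ has no mass on $x_0$. Hence
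\[
\Lambda(Z(a,p))=\sum_f\bar w_f(\mc{D}_{a,p})\big(1-2L_{\mc{D}_{a,p}}(f)\big)\ge\gamma .
\]
Also $\Lambda(p)\ge1-\frac1n\ge\gamma$. So $\Lambda\ge\gamma$ on the whole segment.

\medskip
\emph{Integration.} Fix a smooth probability density $\omega$ with support in $(-\gamma,\gamma)^n$, viewed as an $n$-form. Let $\psi$ be the density of its image under $\pi$. Since $\pi$ is an open map, $\psi$ is supported in the interior of $\pi(Q)$.

Let $W=\ker\pi$, and let $\iota$ be a linear right inverse of $\pi$. Orient $W$ so that $(x,\xi)\mapsto\iota(x)+\xi$ is an orientation-preserving map $\R^r\times W\to\R^n$. Writing $p=\iota(\tau(a))+\xi$ identifies $M_\sigma$ with a polytope of diameter $O(1)$ in $|\sigma|\times W$. We integrate over $M_\sigma$ as a subset of this oriented product. For an oriented $r$-dimensional face $\sigma$, we have
\begin{equation}\label{eq:ends}
\int_{M_\sigma}p^*\omega=\vol_\psi(\sigma)
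\qquad\text{and}\qquad
\int_{M_\sigma}Z^*\omega=0 .
\end{equation}
The first equality is Fubini's theorem. The second holds because, by~(b) and the area formula, the Jacobian of $Z$ vanishes almost everywhere.

Let $G(t,a,p)=(1-t)p+tZ(a,p)$. For an oriented $(r-1)$-dimensional face $\sigma'$, define
\[
\eta(\sigma')=\int_{[0,1]\times M_{\sigma'}}G^*\omega .
\]
This is an $n$-dimensional integral, so~(a) gives $|\eta(\sigma')|\le Cm^n$ with $C=O(1)$. If $\sigma'$ is outer, then $p\in\partial Q$ throughout $M_{\sigma'}$, and so $\eta(\sigma')=0$ by~(c).

We claim that every oriented $r$-dimensional face $\sigma$ satisfies
\begin{equation}\label{eq:primitive}
\vol_\psi(\sigma)=-\eta(\partial\sigma).
\end{equation}
If $p\in\partial Q$ throughout $M_\sigma$, then both sides vanish, by~\eqref{eq:ends} and~(c). Otherwise $M_\sigma$ has full dimension $n$ in $|\sigma|\times W$. Each of its facets either lies in $\{p\in\partial Q\}$ or equals $M_{\sigma'}$ for a facet $\sigma'$ of $\sigma$. Apply Stokes' theorem to the closed form $\omega$ and the map $G$ on $[0,1]\times M_\sigma$. Facets of the first kind contribute nothing, by~(c). We get
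\[
0=\int_{M_\sigma}Z^*\omega-\int_{M_\sigma}p^*\omega-\eta(\partial\sigma),
\]
and~\eqref{eq:primitive} follows from~\eqref{eq:ends}.

By linearity, $|\vol_\psi(c)|=|\eta(\partial c)|\le Cm^n\|\partial c\|_{\inn}$.
\end{proof}

\section{Two frames}

It remains to find frames containing chains of volume one whose boundary is almost entirely outer. In both constructions, $[n]$ is partitioned into at least two blocks of size $b$. For $p\in\R^n$, let $\bar p_\ell$ be the average of $p$ on block $\ell$.

\begin{lemma}\label{lem:round}
Every $p\in Q$ has a rounding with exactly $\lfloor \frac{b(1+\bar p_\ell)}2+\frac12\rfloor$ plus signs in block $\ell$, for every $\ell$.
\end{lemma}

\begin{proof}
Suppose that in block $\ell$ there are $N_+$ coordinates of $p$ above $1-\frac1n$, and $N_-$ below $-1+\frac1n$. The number $\frac{b(1+\bar p_\ell)}2$ is the sum of $\frac{1+p_i}2$ over the block. It therefore lies between $N_+-\frac b{2n}$ and $b-N_-+\frac b{2n}$. As $\frac b{2n}\le\frac14$, the required number of plus signs lies between $N_+$ and $b-N_-$. It can be reached by choosing the signs of the remaining coordinates.
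\end{proof}

\subsection{A telescope}

The first frame is a sequence of circles, each of which wraps twice around the previous one.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Take three blocks, and let $n=3b$, $r=2$ and $d=2b$. Let $\pi(p)$ be the orthogonal projection of $(\bar p_1,\bar p_2,\bar p_3)$ to the plane $(1,1,1)^\perp\cong\R^2$. List the nonconstant sign vectors $e_0,\dots,e_5$ in the cyclic order
\[
(+,-,-),\ (+,+,-),\ (-,+,-),\ (-,+,+),\ (-,-,+),\ (+,-,+).
\]
Their projections $\bar e_0,\dots,\bar e_5$ are the vertices of the hexagon $\pi(Q)$. Orient the plane so that they appear counterclockwise. Let $S_j$ be the cone spanned by $\bar e_j$ and $\bar e_{j+1}$, with indices modulo six.

Let $E:\R/6\Z\to Q$ be the following loop. The vector $E(j)$ is $e_j$ with its $\ell$th entry repeated over block $\ell$, and $E$ is affine on each interval $[j,j+1]$. Let $p\in Q$, and let $h$ be its rounding from Lemma~\ref{lem:round}. We claim that
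\begin{equation}\label{eq:sector}
\pi(p)\in S_j\quad\Longrightarrow\quad \dist(h,E(\theta))\le2b\ \text{ for all }\theta\in[j,j+1].
\end{equation}
Indeed, $e_j$ and $e_{j+1}$ are both $+$ in some position $\ell$ and both $-$ in some position $\ell'$. The projection preserves differences between coordinates, so $\pi(p)\in S_j$ implies $\bar p_\ell\ge\bar p_{\ell'}$. Thus $h$ has at least as many plus signs in block $\ell$ as in block $\ell'$. These two blocks together contribute at most $b$ to the distance, and the third block contributes at most $b$.

\medskip
\emph{The complex.} Let $V=\{0,\dots,T\}\times\Z/6\Z$. We call $t$ the level of the vertex $(t,j)$. The complex $K$ consists of the following oriented triangles and their faces, for $0\le t<T$ and $0\le j\le5$:
\begin{equation}\label{eq:triangles}
\begin{gathered}
\big[(t,2j),\ (t,2j+1),\ (t+1,j)\big],\\
\big[(t,2j+1),\ (t+1,j+1),\ (t+1,j)\big],\\
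\big[(t,2j+1),\ (t,2j+2),\ (t+1,j+1)\big].
\end{gathered}
\end{equation}
Set $\tau(0,j)=\bar e_j$, and $\tau(t,j)=0$ for $t\ge1$.

Define $\Theta:|K|\to\R/6\Z$ on each triangle as follows. Give the vertex $(t',i)$ the value $2^{t'}i$, using the integers $i$ displayed in~\eqref{eq:triangles}, extend affinely, and then reduce modulo six. These definitions agree on common faces. Along an edge from $(t,i)$ to $(t,i+1)$, the value starts at $2^ti$ and increases by $2^t$. Every other edge goes from some $(t+1,j)$ to $(t,2j+s)$ for a unique $s\in\{-1,0,1\}$, and along it the value starts at $2^{t+1}j$ and changes by $2^ts$. Set $R=E\circ\Theta$.

\medskip
\emph{The covering condition.} Suppose that $\pi(p)\in\tau(|\sigma|)$. There are three cases.
\begin{itemize}
\item If $\sigma$ has no vertex of level zero, then $\pi(p)=0$, which lies in every $S_j$.
\item If $(0,i)$ is its only vertex of level zero, then $\pi(p)\in S_{i-1}\cap S_i$ and $\Theta(|\sigma|)\subseteq[i-1,i+1]$.
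\item If $\sigma$ contains $(0,i)$ and $(0,i+1)$, then $\pi(p)\in S_i$ and $\Theta(|\sigma|)\subseteq[i,i+1]$.
\end{itemize}
In each case $(\sigma,h)$ is allowed, by~\eqref{eq:sector}. So we have a frame. Its class has $18b(T+1)+1$ points. Proposition~\ref{prop:upper} and Lemma~\ref{lem:easy} give items~(1) and~(2) and the bound on the Littlestone dimension.

\medskip
\emph{The chain.} Let $z_t=\sum_{j}[(t,j),(t,j+1)]$ be the circle at level $t$. Let $c_t$ be the sum of the eighteen triangles in~\eqref{eq:triangles}. The edges between different levels cancel in $\partial c_t$, which leaves $\partial c_t=2z_t-z_{t+1}$. Hence
\[
c=\sum_{t=0}^{T-1}2^{-t-1}c_t\qquad\text{satisfies}\qquad \partial c=z_0-2^{-T}z_T .
\]
The edges of $z_0$ are outer, so $\|\partial c\|_{\inn}=6\cdot2^{-T}$.

Only the triangles with two vertices of level zero have a nondegenerate image under $\tau$. They have coefficient $\frac12$ in $c$, and they cover each of the six triangles $[\bar e_i,\bar e_{i+1},0]$ twice, with positive orientation. So $\vol_\psi(c)=1$ for every probability density $\psi$ supported in the hexagon. Since $n-r+1=3b-1$, Proposition~\ref{prop:iso} gives
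\[
1\le 6C\,m^{3b}\,2^{-T},
\]
which is item~(3).
\end{proof}

\subsection{Bounded cohomology}

In the telescope, one block out of three may be changing sign, and this is the source of the factor $3/2$. To approach the factor two we use many blocks, of which at most two change sign at a time. The references then range over the $2$-skeleton of a cube. This space has many holes, but it is simply connected, and so its holes can be filled by infinite chains of finite total weight.

An \emph{$\ell^1$-chain} is a countable real linear combination of simplices with absolutely summable coefficients. The boundary operator is bounded in the $\ell^1$ norm, so it extends to these chains. In dimension zero, a cycle means a chain whose coefficients sum to zero.

\begin{theorem}[\cite{Gro,Iva,MM}]\label{thm:gromov}
In a simply connected finite cell complex, every singular $\ell^1$-cycle is the boundary of a singular $\ell^1$-chain.
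\end{theorem}

Gromov~\cite{Gro} and Ivanov~\cite{Iva} proved that the real bounded cohomology of such a space vanishes in all positive degrees. The statement above is the dual form, due to Matsumoto and Morita~\cite{MM}. (Bounded cochains are the dual of $\ell^1$-chains, and a complex of Banach spaces is exact when its dual is.)

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
Take $r=k$ blocks of size $b=2k$. Let $n=2k^2$ and $d=\frac n2+b=k^2+2k$. Let $\pi(p)=(\bar p_1,\dots,\bar p_r)$, so that $\pi(Q)=[-1,1]^r$.

Order the vectors in $\{-1,0,1\}^r$ by declaring $s\preceq s'$ if $s'$ agrees with $s$ on the support of $s$. These vectors are the centers of the faces of $[-1,1]^r$. Their totally ordered subsets are the simplices of the barycentric subdivision $\mc{B}$ of this cube. Let $Y$ be the set of $y\in[-1,1]^r$ with at most two coordinates outside $\{\pm\}$, and let
\[
Y_s=\{y\in Y:\ y_\ell=s_\ell\text{ whenever }s_\ell\ne0\}.
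\]
Each $Y_s$ is the $2$-skeleton of a face of the cube, and so it is nonempty and simply connected. If $s\preceq s'$ then $Y_{s'}\subseteq Y_s$.

\medskip
\emph{Decorated simplices.} Let $\Delta^q$ be the standard $q$-simplex. A decorated $q$-simplex is a tuple $(s_0,\dots,s_q;\theta)$, where $s_0,\dots,s_q\in\{-1,0,1\}^r$ are pairwise comparable, not necessarily distinct, and
\[
\theta:\Delta^q\to Y_{s_0}\cap\dots\cap Y_{s_q}
\]
is continuous. Its $i$th face is obtained by deleting $s_i$ and restricting $\theta$ to the $i$th face of $\Delta^q$. Boundaries are defined by the usual alternating sum. For a simplex $\beta$ of $\mc{B}$, say that a decorated simplex \emph{lies over} $\beta$ if all of its $s_i$ are vertices of $\beta$.

We claim that every $\ell^1$-cycle $z$ of decorated simplices over $\beta$ bounds an $\ell^1$-chain over $\beta$. Let $s$ be the least vertex of $\beta$. Define linear maps $U$ and $P$ by
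\begin{align*}
U(s_0,\dots,s_q;\theta)&=(s,\dots,s;\theta),\\
P(s_0,\dots,s_q;\theta)&=\sum_{i=0}^q(-1)^i\,(\underbrace{s,\dots,s}_{i+1},s_i,\dots,s_q;\ \theta\circ\delta_i),
\end{align*}
where $\delta_i:\Delta^{q+1}\to\Delta^q$ is the order-preserving simplicial surjection that identifies the vertices $i$ and $i+1$. All these tuples are decorated simplices over $\beta$, because $Y_{s_i}\subseteq Y_s$. Both maps are bounded in $\ell^1$, and $U$ commutes with $\partial$. The map $P$ is the standard prism operator, so $\partial P+P\partial=\mathrm{id}-U$. Hence $z=Uz+\partial Pz$. Now $Uz$ is just a singular $\ell^1$-cycle in $Y_s$, and it is a boundary by Theorem~\ref{thm:gromov}. This proves the claim.

\medskip
\emph{Lifting the cube.} To each oriented simplex $\beta$ of $\mc{B}$ we assign an $\ell^1$-chain $\Phi(\beta)$ over $\beta$, by induction on the dimension, and we extend $\Phi$ linearly. For a vertex $s$, let $\Phi(s)=(s;y)$ for any $y\in Y_s$. For $\beta$ of positive dimension, $\Phi(\partial\beta)$ is a cycle over $\beta$. By the claim we can choose $\Phi(\beta)$ with
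\[
\partial\Phi(\beta)=\Phi(\partial\beta).
\]

Let $F$ send $(s_0,\dots,s_q;\theta)$ to the oriented simplex $[s_0,\dots,s_q]$ of $\mc{B}$, which is zero if a vertex repeats. This map extends to $\ell^1$-chains and commutes with $\partial$. We have
\begin{equation}\label{eq:section}
F(\Phi(\beta))=\beta .
\end{equation}
This is clear for vertices. In positive dimension, the left side is a multiple of $\beta$, and by induction its boundary is $\partial\beta$.

Let $c$ be the sum of $\Phi(\beta)$ over the positively oriented $r$-simplices $\beta$ of $\mc{B}$. In $\partial c$, the terms coming from interior $(r-1)$-simplices of $\mc{B}$ cancel. So $\partial c$ lies over simplices contained in the boundary of $[-1,1]^r$.

\medskip
\emph{The frame.} The decorated simplices that appear in $c$, together with their faces, form a countable $\Delta$-complex of dimension $r$. Its second barycentric subdivision is a simplicial complex $K$; see~\cite[Section~2.1]{Hat}. On the simplex $(s_0,\dots,s_q;\theta)$, let $\tau$ be the affine map that sends the $i$th vertex to $s_i$, and let $\Theta=\theta$. These definitions are compatible with taking faces, so they give maps $\tau:|K|\to[-1,1]^r$ and $\Theta:|K|\to Y$. Let $R(a)$ be $\Theta(a)$ with its $\ell$th entry repeated over block $\ell$.

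To verify the covering condition, let $\sigma$ be a face of $K$, and suppose that $\pi(p)\in\tau(|\sigma|)$. The face $\sigma$ lies in some decorated simplex $(s_0,\dots,s_q;\theta)$, and $\pi(p)$ is a convex combination of the $s_i$. If $\bar p_\ell\ne0$, then the $\ell$th entry of some $s_i$ is $\sign(\bar p_\ell)$, and so $\theta_\ell$ is identically $\sign(\bar p_\ell)$. Therefore
\[
\bar p_\ell\cdot\Theta(a)_\ell\ge0\qquad\text{for all $\ell$ and all } a\in|\sigma| .
\]
Let $h$ be the rounding of $p$ from Lemma~\ref{lem:round}, and let $a\in|\sigma|$. Since $b$ is even, $h$ agrees with $R(a)$ on at least half of every block $\ell$ with $\Theta(a)_\ell\in\{\pm\}$. There are at most two other blocks. Hence $\dist(h,R(a))\le\frac n2+b=d$, as required.

Let $\mc{H}$ be the class of this frame. By Lemma~\ref{lem:easy} and Proposition~\ref{prop:upper},
\[
\Ldim(\mc{H})\le2k^2+k+1,\quad \List(\mc{H})\le 2k^2+k+2,\quad \Lfin(\mc{H})\le k^2+3k+2 .
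\]

\medskip
\emph{The lower bound.} Suppose that $\mc{H}$ has an $(\eps,\rho)$-globally stable learner with sample size $m$, where $\eps<\frac12$ and
\[
\rho>\frac1{2k^2-k+1}=\frac1{n-r+1}.
\]
Let $C$ and $\psi$ be given by Proposition~\ref{prop:iso}.

Subdivision commutes with $\partial$, is bounded in $\ell^1$, and preserves the integral of $\tau^*\psi$. So we may regard $c$ as an $\ell^1$-chain in $K$ whose boundary is supported on outer faces. By~\eqref{eq:section},
\[
\vol_\psi(c)=\int_{[-1,1]^r}\psi=1 .
\]
Let $c^{(1)},c^{(2)},\dots$ be finite chains that converge to $c$ in $\ell^1$. Then $\vol_\psi(c^{(j)})\to1$, while
\[
\|\partial c^{(j)}\|_{\inn}=\|\partial(c^{(j)}-c)\|_{\inn}\le(r+1)\,\|c^{(j)}-c\|_1\longrightarrow0 .
\]
For large $j$, this contradicts Proposition~\ref{prop:iso}. So there is no such learner. In particular, $\mc{H}$ is not learnable with lists of size $2k^2-k$.
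\end{proof}

\end{document}
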